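# Exact Geometric Partial Matching in $\tilde O(n+k^{5/3+\delta})$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two sets of at most $n$ points in the plane, we compute a minimum-cost bichromatic matching of size $k$ in $O(n\operatorname{polylog}n+k^{5/3+\delta})$ expected time on a real RAM, for any fixed $\delta>0$. The cost of an edge is its Euclidean length or the square of that length. Coordinates are arbitrary reals, and the bound does not depend on their spread. This improves the $O((n+k^2)\operatorname{polylog}n)$ bound of Agarwal and Xiao.

## 1 Introduction

Let $A$ be a set of $r$ red points and $B$ a set of $n\ge r$ blue points in the plane. Give each pair $(a,b)\in A\times B$ the cost $c(a,b)=\|a-b\|^q$, where the norm is Euclidean and $q\in\{1,2\}$. For $k\le r$, *geometric partial matching* asks for $k$ disjoint pairs of minimum total cost. The case $k=r=n$ is geometric perfect matching.

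Agarwal and Xiao [4] solve the problem exactly in $O((n+k^2)\operatorname{polylog}n)$ time; see also the published version with Chang [2]. Like the earlier algorithms for perfect matching [25, 3, 14], theirs runs the Hungarian algorithm with a geometric data structure.

The published subquadratic exact algorithms that we know of restrict the input. Sharathkumar [23] obtains $O(n^{3/2+\delta}\log\Delta)$ time for perfect matching on a $\Delta\times\Delta$ integer grid, and Park and Oh [20] extend his approach to many-to-many matching. Other bounds hold for random inputs and depend on the spread [11, 22]. Bhore, Equbal, and Gurjar [6] record the case of real coordinates as open.

### 1.1 Contributions

**Theorem 1.1.** *Fix $\delta>0$ and $q\in\{1,2\}$. Let $A$ and $B$ be sets of at most $n$ points in the plane, and let $k\le\min(|A|,|B|)$. A Las Vegas algorithm on the real RAM computes a minimum-cost matching of size $k$, under the cost $\|a-b\|^q$, in $O(n\operatorname{polylog}n+k^{5/3+\delta})$ expected time.*

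In particular, Euclidean bipartite perfect matching in the plane takes $O(n^{5/3+\delta})$ expected time. As in [4], sums of distances are compared exactly at unit cost, so we claim no bound on bit complexity. Unlike [4], we do not treat other $L_p$ norms.

In Section 3 we approximate the matrix of reduced costs by rank-one blocks of almost linear total size. Combined with fast minimum-cost flow, this reduces the error of a solution by any polynomial factor in almost linear time. That alone is not enough, because a real input can have structure at many widely separated scales.

In Section 4 we reduce the input to $O(k)$ points and then show how to skip scales. Each phase predicts the optimal potentials from a random spanning forest and repairs the prediction by short Hungarian searches. When the result is not exact, with constant probability one of three things happens: many candidate edges are eliminated, new edges are found that improve later predictions, or the candidate graph has a small separator. Each can happen only about $k^{2/3}$ times.

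Several ingredients are borrowed. The block decomposition uses conflict lists of random samples [9, 13]. Running flow algorithms on geometric biclique covers follows Cabello et al. [7], and iterating approximate duals is in the spirit of Zuzic [27]. The forest comes from the construction of Räcke [21] and Mądry [18], sampled recursively as in [12]. Stopping a local search at random is an idea from Forster et al. [10]. Removing a separator and reinserting it by augmentations goes back to Lipton and Tarjan [17]. The reduction to $O(k)$ points samples and discards in the manner of [15].

## 2 Preliminaries

Algebraic operations of constant degree on a constant number of reals take unit time. The notation $\tilde O$ hides polylogarithmic factors. Constants, including the exponents of these factors, may depend on $\delta$. We assume $\delta<1/20$ and rescale $\delta$ at the end.

### 2.1 Matching

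A *padded instance* is a complete bipartite graph with $N/2$ red and $N/2$ blue vertices. Each vertex is a point or a *dummy*, and every edge at a dummy costs $0$. We assume that $N$ exceeds a large constant. All subroutines also apply to balanced subsets of the vertices, with $N$ still denoting the original size.

A *potential* is a real function $y$ on the vertices. The *reduced cost* of an edge is
$$c_y(a,b)=c(a,b)-y(a)-y(b),$$
and $y$ is *feasible* if $c_y\ge0$. For feasible $y$, put
$$\operatorname{gap}(y)=\mathrm{OPT}-\sum_v y(v)=\min_{M\text{ perfect}}c_y(M).$$
An *$\varepsilon$-pair* $(y,M)$ consists of a feasible potential and a perfect matching with $c_y(M)\le\varepsilon$. In that case $\operatorname{gap}(y)\le\varepsilon$ and $c(M)\le\mathrm{OPT}+\varepsilon$.

Let $\operatorname{sgn}(v)$ be $1$ for red vertices and $-1$ for blue vertices. Adding a multiple of $\operatorname{sgn}$ to $y$ on a vertex set preserves the reduced costs inside that set.

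### 2.2 Hungarian search

Let $y$ be feasible and let $M$ be any matching. A *search* from a free red vertex grows a set $S$, which initially holds that vertex. It repeats the following step.

Take an edge $(a,b)$ with $a\in S$ and $b\notin S$ of least reduced cost $\gamma$, and add $\gamma\cdot\operatorname{sgn}$ to $y$ on $S$. If $b$ is free, augment along the alternating path that reached $b$, and stop. Otherwise add $b$ and its partner to $S$.

Searches from blue vertices are symmetric. A search preserves feasibility and the reduced costs of the old matching edges. New matching edges have reduced cost $0$. Hence $c_y(M)$ never increases.

The dynamic bichromatic closest pair (BCP) structure of Kaplan et al. [14] handles additively weighted Euclidean and squared Euclidean distances in polylogarithmic expected amortized time per operation. Degeneracies are resolved by symbolic perturbation, and dummies are kept in heaps. As in [4], we store the potentials in $S$ with a common offset and restore the structure after each search. After $\tilde O(N)$ preprocessing, a search costs $\tilde O(|S|)$ expected amortized time.

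### 2.3 Flows, cuts, and samples

We use the following results. All graphs have size polynomial in $N$. *With high probability* means with probability $1-N^{-c}$, for any chosen constant $c$.

**Minimum-cost flow** [26, Theorem 2.1]. In a network with $m$ arcs and polynomially bounded integer data, an optimal integral flow and optimal dual prices can be found in $\tilde O(m)$ expected time. The earlier $m^{1+o(1)}$ bound of [8] would also suffice here.

**Low-stretch trees** [1]. In a connected multigraph with $m$ edges and positive lengths $\ell$, a spanning tree $T$ with $\sum_e\operatorname{dist}_T(e)/\ell(e)=\tilde O(m)$ can be found in $\tilde O(m)$ time.

**Cut sparsifiers** [5]. Given a weighted graph on $\nu$ vertices, one can in near-linear time keep each edge with some probability and divide its weight by that probability, so that the following holds with high probability: $\tilde O(\nu)$ edges remain, and all cut weights are preserved within a factor of $2$.

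**Cut counting** [16]. A graph on at most $N$ vertices with minimum cut at least $1$ has $N^{O(v)}$ cuts of weight at most $v$.

**Nets** [13]. Consider a range space of bounded VC dimension on $m$ elements. With probability at least $1/2$, every range missed by a random sample of size $t$ has $O((m/t)\log t)$ elements.

## 3 Matching with approximate reduced costs

### 3.1 Block decompositions

A *decomposition* of a nonnegative matrix $S$ on $X\times Y$ is a partition into blocks $X'\times Y'$. Each block carries nonnegative functions $\phi,\psi$ such that
$$\phi(a)\psi(b)\le S(a,b)\le C\phi(a)\psi(b)\qquad\text{on }X'\times Y'.$$
The *overlap* is the largest number of blocks that meet one row or column.

Consider a family of matrices closed under taking submatrices. We call it *tame* if, for some constant $C$ and every fixed $\delta>0$, each member with $|X|,|Y|\le N$ has a decomposition of overlap $O(N^\delta)$ that can be computed in $O((|X|+|Y|)N^\delta)$ expected time.

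**Lemma 3.1.** *The reduced-cost matrices of feasible potentials are tame.*

*Proof.* We give three general tools and then apply them.

*Splitting.* Suppose rows and columns have real keys. Sort all keys together and build a balanced tree over them. At each node, pair the rows of either child with the columns of the other. This partitions the matrix, with overlap $O(\log N)$, into blocks on which the comparison of row key with column key has a fixed outcome.

*Closure.* Sums, square roots, and quotients with positive denominator of tame matrices are tame. To see this, decompose the second operand within each block of the first, using smaller values of $\delta$. Quotients and square roots of rank-one blocks have rank one.

For a sum $\phi\psi+\phi'\psi'$, first group rows and columns by which factors vanish. Where none vanishes, split by comparing $\phi/\phi'$ with $\psi'/\psi$. On each resulting block one term is the larger throughout, and it approximates the sum within a factor of $2$.

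*Conflict lists.* Suppose that for every large constant $t$ we can do the following to any submatrix $X\times Y$ in expected linear time. We partition $X$ into at most $ct$ groups $X_i$, and find lists $Y_i\subseteq Y$ of size at most $c(|Y|/t)\log t$, such that each piece $X_i\times(Y\setminus Y_i)$ belongs to a fixed tame family. Here $c$ is independent of $t$. We claim that the matrix is then tame.

Recurse on each $X_i\times Y_i$. When at most $t$ columns remain, make each column a piece. Every row lies in $O(\log N)$ pieces. The total list size grows by a factor of at most $c^2\log t$ per level, and there are $O(\log N/\log t)$ levels. For large $t$, a column therefore lies in $O(N^{\delta/3})$ pieces on average.

Remove the columns that lie in more than twice the average number of pieces, and repeat the construction on those columns alone. This ends after $O(\log N)$ repetitions. Decomposing each piece with overlap $O(N^{\delta/3})$ proves the claim.

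*Affine matrices.* Let $S(a,b)=\ell_b(p_a)\ge0$, where $p_a\in\mathbb R^3$ and $\ell_b$ is affine. Intersect a bounding box of the points with $t$ random halfspaces $\ell_b\ge0$. The resulting polytope contains all the points. Triangulate it into $O(t)$ simplices, and group the points by simplex.

The list of a simplex holds the columns $b$ for which $\ell_b$ is negative at one of its vertices. By the net theorem, these lists have the required size after $O(1)$ expected trials. For any other column, barycentric coordinates give $S(a,b)=\sum_v\beta_v(a)\ell_b(v)$. This is a sum of at most four nonnegative rank-one matrices. So $S$ is tame.

This case covers the edges at dummies, the matrix $\|a-b\|^2$, and the reduced costs for $q=2$. For the last of these, take $p_a=(a,\|a\|^2-y(a))$. By closure, $\|a-b\|$ is tame too.

*Euclidean reduced costs.* Sample $t$ blue points and let $h(p)=\min_b(\|p-b\|-y(b))$, with the minimum over the sample. The minimization diagram of $h$ is an additively weighted Voronoi diagram, of complexity $O(t)$ [24]. Its vertical decomposition has $O(t)$ cells of constant description complexity. Group the red points by cell. The list of a cell holds each $b$ with $\|p-b\|-y(b)<h(p)$ for some $p$ in the cell. The net theorem applies again.

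Fix a cell. Let $b_0$ be the sampled point that owns it, and translate $b_0$ to the origin. For $a$ in the cell and $b$ outside its list, put
$$w_b=y(b)-y(b_0),\qquad u=h(a)+y(b)=\|a\|+w_b .$$
Then
$$c_y(a,b)=c_y(a,b_0)+(\|a-b\|-u),$$
and both terms are nonnegative. The first has rank one.

For the second, split by the sign of $u$. Where $u\le0$, it is the sum of the tame matrices $\|a-b\|$ and $-u$. Where $u>0$, it equals
$$\frac{-2a\cdot b-2w_b\|a\|+\|b\|^2-w_b^2}{\|a-b\|+u}.$$
The numerator is nonnegative and affine in $(a,\|a\|)\in\mathbb R^3$. The denominator is positive and tame. Closure completes the proof. ∎

For a feasible $y$ we fix one decomposition and write $\hat c_y(a,b)=\phi(a)\psi(b)$. The *threshold graph* $G[y,\theta]=\{e:\hat c_y(e)\le\theta\}$ satisfies
$$\{e:c_y(e)\le\theta\}\subseteq G[y,\theta]\subseteq\{e:c_y(e)\le C\theta\}.$$

Call a graph *compact* if it is given as an edge-disjoint union of bicliques with overlap $\tilde O(N^\delta)$. By splitting, threshold graphs are compact. A compact graph stays compact if we delete vertices, or if we label the vertices and keep only the edges with differently labeled ends.

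Degrees and components of a compact graph take $\tilde O(N^{1+\delta})$ time to compute. After that, in $\tilde O(N^\delta)$ time we can test whether an edge is present, draw a uniform edge, or draw a uniform edge at a given vertex. In a flow network, a biclique is represented by one hub vertex joined to its members.

### 3.2 BOTTLENECK

**Lemma 3.2.** *Given a feasible $y$ and an integer $u\ge0$, BOTTLENECK$(y,u)$ finds a matching $M$ with at most $u$ free vertices of each color, in $\tilde O(N^{1+\delta})$ expected time. Among such matchings it minimizes $\max_{e\in M}\hat c_y(e)$. Hence it minimizes $c_y(M)$ within a factor of $CN$.*

*Proof.* One flow computation on the hub network tests a threshold. The edges whose values lie strictly between the current lower and upper bounds form a compact graph. Use the value of a uniform edge of that graph as the next threshold. This takes $O(\log N)$ expected tests. The last claim follows from $\max_M\hat c_y\le c_y(M)\le CN\max_M\hat c_y$. ∎

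### 3.3 REFINE

**Lemma 3.3.** *Let $(y,M)$ be an $\varepsilon$-pair, let $0<\varepsilon'\le\varepsilon$, and let $y'$ be feasible with $\operatorname{gap}(y')\le N^{O(1)}\varepsilon'$. In $\tilde O(N^{1+\delta})$ expected time, REFINE$(y,y',\varepsilon')$ finds an $\varepsilon'$-pair $(y'',M')$ with $\|y''-y\|_\infty\le4\varepsilon$.*

*Proof.* We first shrink the gap of $y'$. Let $\beta$ be the bottleneck value for $u=0$, so that $\beta\le\operatorname{gap}(y')\le CN\beta$. Suppose $\beta>0$, and put $\kappa=\beta/(2CN)$. Round $\min(\hat c_{y'},N\beta)$ down to a value $\bar c\in\{0,\kappa,2\kappa,4\kappa,\dots\}$. Every perfect matching $P$ satisfies
$$2\bar c(P)+N\kappa\ge\operatorname{gap}(y')/C,$$
and so $\bar c(P)\ge\operatorname{gap}(y')/(4C)$.

There are $O(\log N)$ rounded values, and each defines a compact graph. Solve the assignment problem for $\bar c$ on the hub network, with capacities too large to be saturated. The dual prices give a potential $x$ with $x(a)+x(b)\le\bar c(a,b)\le c_{y'}(a,b)$ and $\sum_v x(v)\ge\operatorname{gap}(y')/(4C)$. Replace $y'$ by $y'+x$.

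After $O(\log N)$ repetitions the gap is at most $\varepsilon'/(CN)$. BOTTLENECK then gives an $\varepsilon'$-pair $(y',M')$.

It remains to move $y'$ close to $y$. Write $\bar a$ for the partner of a red vertex $a$ in $M'$. Let $d(a)$ be the minimum of
$$(y-y')(a_0)+\sum_{l<m}c_{y'}(a_{l+1},\bar a_l)\tag{1}$$
over all sequences $a_0,\dots,a_m=a$ of distinct red vertices. Dijkstra's algorithm with a BCP structure computes $d$ in $\tilde O(N)$ expected time.

Put $y''(a)=y'(a)+d(a)$ and $y''(\bar a)=y'(\bar a)-d(a)$. The shortest-path inequalities make $y''$ feasible, and reduced costs on $M'$ are unchanged. Expression (1) equals
$$(y-y')(a)+\sum_{l<m}\bigl[c_y(a_{l+1},\bar a_l)+c_{y'}(a_l,\bar a_l)-c_y(a_l,\bar a_l)\bigr].$$
Since $c_y(M')\le\varepsilon+\varepsilon'\le2\varepsilon$, we get $0\le y(a)-y''(a)\le2\varepsilon$. Finally,
$$y''(\bar a)-y(\bar a)=c_y(a,\bar a)-c_{y''}(a,\bar a)+y(a)-y''(a)\in[-\varepsilon,4\varepsilon].\qquad∎$$

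## 4 Matching with predicted potentials

Most of this section is devoted to the following theorem.

**Theorem 4.1.** *A $0$-pair for a padded instance can be computed in $\tilde O(N^{5/3+6\delta})$ expected time.*

We first show that it implies Theorem 1.1.

### 4.1 Partial to perfect matching reduction

A matching *of $A_0$ into $B'$* is one that matches every point of $A_0$ to a point of $B'$.

**Lemma 4.2.** *Let $B''\subseteq B'$, and let $M$ be an optimal matching of $A_0$ into $B''$. For each $A'\subseteq A_0$, some optimal matching of $A'$ into $B'$ avoids all points of $B''$ that $M$ leaves free.*

*Proof.* Take an optimal matching $M'$ of $A'$ into $B'$ with the fewest edges outside $M$. Suppose it uses a point $b\in B''$ that is free in $M$. Consider the path from $b$ in the symmetric difference of $M$ and $M'$. Every red vertex is matched by $M$, so the path ends at a blue vertex. All its blue vertices lie in $B''$.

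We can therefore exchange edges along the path in either matching. By optimality of $M$, its edges on the path cost no more than those of $M'$. The exchange keeps $M'$ optimal and reduces $|M'\setminus M|$, a contradiction. ∎

**Lemma 4.3.** *Let $|A_0|=m\le|B'|\le n$. An optimal matching of $A_0$ into $B'$ can be found with $O(\log n)$ expected calls to Theorem 4.1 on instances of size $O(m\log n)$, and $O(n\operatorname{polylog}n)$ further expected time.*

*Proof.* Let $c$ be a large constant. If $|B'|\le cm\log n$, add red dummies and solve directly.

Otherwise form $R$ by sampling each point of $B'$ with probability $cm\log n/|B'|$. Resample until $m<|R|\le2cm\log n$. Solve the instance on $A_0$ and $R$ with red dummies, obtaining a matching $M$ of $A_0$ into $R$ and a potential $y$. Every point matched to a dummy has the largest blue potential. Shift $y$ so that this value is $0$.

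Let $U$ be the union of the open disks $\{p:\|a-p\|^q<y(a)\}$ over $a\in A_0$. Giving the unsampled points outside $U$ potential $0$ preserves feasibility. All blue potentials are then nonpositive, and they vanish at the points that $M$ leaves free. So $M$ is optimal into $R\cup(B'\setminus U)$. By Lemma 4.2 we may discard every point that is neither matched by $M$ nor in $U$. Weighted nearest-neighbor queries identify these points.

Only matched sample points lie in $U$, so $|R\cap U|\le m$. Unions of $m$ disks cut out $n^{O(m)}$ subsets of $B'$. A fixed subset with more than half the points receives at most $m$ samples with probability $n^{-\Omega(cm)}$. Thus $|B'|$ drops to at most $|B'|/2+m$ with constant probability, and we repeat. ∎

*Proof of Theorem 1.1.* Use a BCP structure to remove a closest red-blue pair $2k$ times, or until one color runs out. Let $A_0$ and $B_0$ be the removed points.

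Some optimal size-$k$ matching has an endpoint of every edge in $A_0\cup B_0$. Indeed, if an edge avoids this set, then $2k$ pairs were removed, each costing no more than that edge. The other $k-1$ matching edges meet at most $2k-2$ of these pairs. So we can replace the edge by a removed pair.

Use Lemma 4.3 to match $A_0$ optimally into $B\setminus B_0$, and let $B_1$ be the blue points used. If $|B\setminus B_0|<|A_0|$, put $B_1=B\setminus B_0$ instead. Define $A_1$ symmetrically. Apply Lemma 4.2 to the optimal edges between $A_0$ and $B\setminus B_0$, and again to those between $B_0$ and $A\setminus A_0$. This gives an optimal solution within $A^*=A_0\cup A_1$ and $B^*=B_0\cup B_1$. These sets have at most $8k$ points in total.

Add $|B^*|-k$ red dummies and $|A^*|-k$ blue dummies. Every size-$k$ matching extends to a perfect matching of the same cost. Every perfect matching has at least $k$ edges without dummies. One more call to Theorem 4.1 therefore solves the problem.

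The total expected time is $O((n+k^{5/3+6\delta})\operatorname{polylog}n)$, which is $O(n\operatorname{polylog}n+k^{5/3+7\delta})$. Rescale $\delta$. ∎

### 4.2 Algorithm description

Set
$$J=\lceil\log_2N\rceil,\qquad z_j=\lceil2^{-\delta j}N^{1/3}\rceil,\qquad z=2\sum_{j=0}^Jz_j=O(N^{1/3}),\qquad\Lambda=N^{2/3}.$$

The algorithm stores a growing list of *batches*. A batch of *level* $j$ is a compact graph with at least $z_j2^j$ and at most $z_j2^{j+1}$ edges. Storing it adds $2^{-j}$ to the *weight* $\omega(e)$ of each of its edges. Weights start at $0$, and $|\omega|$ denotes their total.

We need two more subroutines, whose guarantees are proved in Sections 4.4 and 4.5. Let $\lambda_G(e)$ be the maximum number of edge-disjoint paths in $G$ between the ends of $e$.

**Lemma 4.4.** *Given a compact graph $G$ and the stored batches, with $|\omega|\le N^{O(1)}$, PREDICT samples a spanning forest $T$ of $G$ in $\tilde O((N+|\omega|)N^\delta)$ expected time. For some $K=\operatorname{polylog}N\ge1$ and every fixed edge set $F\subseteq G$,*
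$$\mathbb E\bigl[\omega\{e\in G:\text{the path in }T\text{ between the ends of }e\text{ meets }F\}\bigr]\le K\sum_{f\in F}\Bigl(\omega(f)+\frac1{\lambda_G(f)}\Bigr).$$

Let $\pi$ be a potential, not necessarily feasible. An *$\eta$-witness* for $\pi$ consists of an $\eta$-pair $(y^\circ,M^\circ)$ and vertex sets $W,Z$, with $|W|\le\Lambda$ and $|Z|\le z$, such that:

1. $|y^\circ(v)-\pi(v)|\le\eta$ for all $v\notin W$;
2. $c_\pi(e)\ge-\eta$ for every edge $e$ that avoids $Z$;
3. $c_\pi(e)\le\eta$ for every $e\in M^\circ$ that avoids $Z$.

Let $\eta(\pi)$ be the least $\eta$ for which a witness exists. The minimum is attained, since each of the finitely many choices of $(M^\circ,W,Z)$ gives a linear program.

**Lemma 4.5.** *REPAIR$(\pi)$ returns a feasible potential $y$ in $\tilde O(N^{1+2\delta})$ expected time. With probability at least $9/10$ we have $\operatorname{gap}(y)\le N^{c_0}\eta(\pi)$, where $c_0$ depends only on $\delta$.*

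The algorithm runs in phases. Phase $i$ starts with a balanced vertex set $V_i$ and an $\varepsilon_i$-pair $(y_i,M_i)$ on it. It uses the following graphs on $V_i$, for $0\le j\le J$:
$$G_i=G[y_i,20\varepsilon_i],\qquad G_i^j=G[y_i,\theta_i^j],\qquad\text{where }\theta_i^j=(3C^2)^j\cdot40CN\varepsilon_i .$$
Let $G_0$ be the complete bipartite graph. Choose $Q=N^{O(1)}$ larger than both $80C^2N(3C^2)^{J+1}$ and $80C^2N^{c_0+3}$.

**Algorithm 1** MATCH

```
 1: V_1 ← all vertices; y_1 ← 0; M_1 ← any perfect matching; ε_1 ← c(M_1) + 1
 2: for i = 1, 2, ... do
 3:     T ← PREDICT(G_i); π ← the potential of T
 4:     y' ← REPAIR(π); M' ← BOTTLENECK(y', 0)
 5:     if c_{y'}(M') > ε_i then (y', M') ← (y_i, M_i)
 6:     if c_{y'}(M') = 0 then reinsert the deleted vertices and return
 7:     ε_{i+1} ← c_{y'}(M') / Q
 8:     (y_{i+1}, M_{i+1}) ← REFINE(y_i, y', ε_{i+1}); V_{i+1} ← V_i
 9:     compute the classes and the set W; run SWEEP
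10:     if SWEEP returns a batch then store it if it passes the novelty test
11:     else if |W| > Λ then delete Z and its M_{i+1}-partners from V_{i+1}
```

**The potential of $T$.** Choose $\pi$ so that $c_\pi=0$ on $T$. Shift it on each component so that $0$ is a median of $\operatorname{sgn}\cdot(y_i-\pi)$ there. This function changes by at most $20C\varepsilon_i$ across an edge of $T$, so
$$\|\pi-y_i\|_\infty\le20CN\varepsilon_i.\tag{2}$$

**Classes.** Put $\Delta=\operatorname{sgn}\cdot(y_{i+1}-\pi)$, so that
$$c_\pi(a,b)-c_{y_{i+1}}(a,b)=\Delta(a)-\Delta(b).\tag{3}$$
Sort each component of $G_i$ by $\Delta$. Cut the order wherever consecutive values differ by more than $\tau=40CN\varepsilon_{i+1}$. The parts are the *classes*. An edge is *crossing* if its ends lie in different classes. Let $W$ be the union of the classes that hold at most half of their component.

**Algorithm 2** SWEEP

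```
1: Z ← ∅
2: for j = J down to 0 do
3:     X_j ← the crossing edges of G_i^j that avoid Z
4:     U_j ← the vertices of degree at least 2^j in X_j
5:     if U_j has z_j vertices of one color then
6:         choose z_j of them; return their edges in X_j as a batch of level j
7:     Z ← Z ∪ U_j
8: return Z
```

All degrees in $X_j$ are below $2^{j+1}$. This is clear for $j=J$, and otherwise holds because $X_j$ is a subgraph of $X_{j+1}$ that avoids $U_{j+1}$. So a returned batch has the required size. If SWEEP returns $Z$, then $|Z|\le z$ and $Z$ covers every crossing edge of $G_i^0$. SWEEP takes $\tilde O(N^{1+\delta})$ time.

**The novelty test.** An edge of a batch is *new* if it lies in no stored batch of the same level. Sample $\Theta(\log N)$ edges, and accept if at least $3/8$ of them are new. The test *errs* if it accepts a batch with less than a quarter of its edges new, or rejects one with at least half new. With high probability it does not err.

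**Reinsertion.** Give the deleted vertices potentials low enough for feasibility. Then run searches until the matching is perfect. The reduced cost of the matching stays $0$, so the output is always a $0$-pair.

Lemma 3.3 and the choice of $Q$ give
$$\|y_{i+1}-y_i\|_\infty\le4\varepsilon_i,\qquad C\theta_{i+1}^{J+1}<\varepsilon_i/2,\qquad N\tau\le\varepsilon_i.\tag{4}$$
An edge of $G_{i+1}^J$ thus has $c_{y_i}\le9\varepsilon_i$. Hence the graphs are nested:
$$G_{i+1}\subseteq G_{i+1}^0\subseteq\dots\subseteq G_{i+1}^J\subseteq G_i.\tag{5}$$

### 4.3 Number of phases

Fix any initial sequence of $I$ completed phases. We bound the deletions and the stored weight, and then show that a phase makes progress with constant probability.

**Lemma 4.6.** *Vertices are deleted in $O(N^{1/3}\log N)$ phases, and $O(N^{2/3}\log N)$ vertices are deleted in all.*

*Proof.* After a deletion in phase $i$, (5) shows that $G_{i+1}$ has no crossing edge. Each vertex of $W$ is therefore deleted or has the size of its component at least halved. Components never grow, so this happens $O(\log N)$ times per vertex. Each such phase has $|W|>\Lambda$ and deletes at most $2z$ vertices. ∎

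**Lemma 4.7.** *If no novelty test errs, then $|\omega|=O(N^{1+2\delta})$.*

*Proof.* We charge all batches to one decomposition, which is used only in the analysis.

Put $y^*=y_{I+1}$ on $V_{I+1}$. For a vertex $v$ deleted in phase $l$, put $y^*(v)=y_{l+1}(v)-\varepsilon_l$. By (4), $|y^*-y_i|\le9\varepsilon_i$ on $V_i$. An edge that first loses an endpoint in phase $l$ has
$$c_{y^*}\ge\varepsilon_l-8\varepsilon_{l+1}\ge\varepsilon_l/2.\tag{6}$$
So $y^*$ is feasible on all vertices.

Apply Lemma 3.1 to $c_{y^*}$ with overlap $O(N^{\delta^2/2})$. In each block, rank the rows by increasing $\phi$ and the columns by increasing $\psi$. Say that $e$ *dominates* $e'$ if they lie in the same block and neither rank of $e'$ exceeds the corresponding rank of $e$.

Suppose $e\in G_i^j$ dominates $e'$. Then
$$c_{y^*}(e')\le Cc_{y^*}(e)\le C(C\theta_i^j+18\varepsilon_i)\le\theta_i^{j+1}-18\varepsilon_i .$$
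By (4) and (6), both ends of $e'$ lie in $V_i$. It follows that $e'\in G_i^{j+1}$.

Fix a level $j$. Put $g=\lceil\delta\log_2N\rceil$ and $L=2^{j+g+1}$. Let $E_j$ be the set of edges whose row rank or column rank is at most $4L$. Then
$$|E_j|=O(LN^{1+\delta^2/2}).$$
We claim that a batch of level $j$ has at most $z_j2^j/8$ edges outside $E_j$.

If $j+g>J$, then $E_j$ contains every edge. Otherwise, let $i$ be the phase of the batch, and let $Z'$ be the value of $Z$ when SWEEP forms $X_{j+g}$. Then
$$|Z'|\le2\sum_{l>j+g}z_l=O(N^{-\delta^2}z_j).$$
In each block that contains $m$ vertices of $Z'$, mark the first $2m$ rows and the first $2m$ columns. This marks $O(N^{-\delta^2/2}z_j)$ vertices. Each meets fewer than $2^{j+1}$ batch edges. It therefore suffices to show that every batch edge outside $E_j$ has a marked end.

Suppose that $(a,b)$ is such an edge and has no marked end. In its block, more than $2L$ rows outside $Z'$ have rank at most that of $a$. Likewise, more than $2L$ columns outside $Z'$ have rank at most that of $b$. These rows and columns include $a$ and $b$, and by domination they form a biclique of $G_i^{j+g}$.

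The crossing edges of this biclique belong to $X_{j+g}$, whose degrees are below $L$. So one of its rows $a'$ lies in the class of $b$. For the same reason, one of its columns lies both in the class of $a$ and in the class of $a'$. Thus $a$ and $b$ are in the same class. This contradiction proves the claim.

A stored batch has at least $z_j2^j/4$ new edges, so at least $z_j2^j/8$ of its new edges lie in $E_j$. Its weight is at most $2z_j$. An edge is new in at most one stored batch of each level. Hence level $j$ has total weight at most $16\cdot2^{-j}|E_j|=O(N^{1+\delta+\delta^2/2})$. Sum over the $J+1$ levels. ∎

With $\omega$ denoting the weights after phase $I$, define the *loss* of phase $i\ge0$ by
$$D_i=\sum_{e\in G_i\setminus G_{i+1}}\Bigl(\omega(e)+\frac1{\lambda_{G_i}(e)}\Bigr).$$

**Lemma 4.8.** $\sum_iD_i\le|\omega|+O(N\log N)$.

*Proof.* By (5), each edge contributes to at most one $D_i$. For the second terms we use a forest decomposition, as in [19]. Process the contributing edges in decreasing order of $i$. Put each into the first of the forests $F_1,F_2,\dots$ in which it closes no cycle.

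An edge placed in $F_h$ has $h$ edge-disjoint paths between its ends among the edges processed so far. All those edges lie in $G_i$. So the edge contributes at most $1/h$, and $h\le N$. Each forest has fewer than $N$ edges, which gives the bound. ∎

Put $\zeta=z_J/(26K)$, and let $\omega_i$ be the weights at the start of phase $i$. Consider all triples $(F,y,t)$, with $F\subseteq G_i$ and $t\ge0$, such that
$$\sum_{f\in F}\Bigl(\omega_i(f)+\frac1{\lambda_{G_i}(f)}\Bigr)\le\zeta\qquad\text{and}\qquad|c_y|\le t\ \text{ on }G_i\setminus F.$$
Fix a triple $(F_i,\tilde y_i,t_i)$ with the least $t$. This choice is made before $T$ is sampled.

Call phase $i$ *lucky* if both of the following hold:

- The edges of $G_i$ whose paths in $T$ meet $F_i$ have $\omega_i$-weight at most $10K\zeta$.
- REPAIR achieves the gap bound of Lemma 4.5.

By Lemmas 4.4 and 4.5 and Markov's inequality, a phase is lucky with probability at least $4/5$, whatever happened in earlier phases.

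**Lemma 4.9.** *Let phase $i$ be completed and lucky. If SWEEP returns a set $Z$, then $|W|>\Lambda$.*

*Proof.* Suppose $|W|\le\Lambda$. We build a witness for $\pi$.

Consider a component of $G_i$ in which one class holds more than half of the vertices, and pick $v_0$ in that class. By the median condition, the class contains a vertex with $\operatorname{sgn}\cdot(y_i-\pi)\ge0$ and a vertex with $\operatorname{sgn}\cdot(y_i-\pi)\le0$. Within a class, $\Delta$ varies by at most $N\tau$. So (4) gives $|\Delta(v_0)|\le5\varepsilon_i$.

Put $y^\circ=y_{i+1}-\Delta(v_0)\operatorname{sgn}$ on each such component, and $y^\circ=y_{i+1}$ on the others. Reduced costs within components are unchanged. An edge between components has $c_{y_i}>20\varepsilon_i$, and so $c_{y^\circ}>(20-8-10)\varepsilon_i>0$. Edges of $M_{i+1}$ have $c_{y_i}\le9\varepsilon_i$, so they lie within components. Thus $(y^\circ,M_{i+1})$ is an $\varepsilon_{i+1}$-pair. Also $|y^\circ-\pi|\le N\tau$ outside $W$.

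By (2), edges outside $G_i^0$ have $c_\pi\ge0$. An edge of $G_i^0$ that avoids $Z$ is not crossing, so (3) gives $|c_\pi-c_{y_{i+1}}|\le N\tau$ on it. We have found a $2N\tau$-witness.

Let $\sigma=Q\varepsilon_{i+1}>0$ be the value of $c_{y'}(M')$ in line 7. Since the phase is lucky,
$$\sigma\le CN\cdot N^{c_0}\cdot2N\tau=80C^2N^{c_0+3}\sigma/Q<\sigma,$$
a contradiction. ∎

**Lemma 4.10.** *Let phase $i$ be completed and lucky, and let $D_{i-1},D_i\le\zeta$. If SWEEP returns a batch, then at least half of its edges are new.*

*Proof.* The triple $(G_i\setminus G_{i+1},\,y_{i+1},\,20C\varepsilon_{i+1})$ is one of those considered above. So $t_i\le20C\varepsilon_{i+1}$.

Let $e\in G_{i+1}\setminus F_i$ have a path in $T$ that avoids $F_i$. If $e\in T$, then $c_\pi(e)=0$. Otherwise $c_\pi(e)$ is the alternating sum of the reduced costs around the fundamental cycle of $e$. This sum does not depend on the potential. Evaluating it with $\tilde y_i$ gives $|c_\pi(e)|\le Nt_i$. By (3), the values of $\Delta$ at the ends of $e$ differ by at most $20C(N+1)\varepsilon_{i+1}\le\tau$. So $e$ is not crossing.

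By (5), every batch edge therefore lies in $G_{i-1}\setminus G_i$, in $G_i\setminus G_{i+1}$, or in $F_i$, or is an edge of $G_i$ whose path meets $F_i$. The batch has $\omega_i$-weight at most $3\zeta+10K\zeta\le z_J/2$.

If the batch has level $j$, each edge that is not new has weight at least $2^{-j}$. There are at most $z_J2^j/2\le z_j2^j/2$ such edges. ∎

*Proof of Theorem 4.1.* Suppose no test errs. By Lemmas 4.9 and 4.10, every completed lucky phase executes the deletion in line 11, stores a batch, or has $\max(D_{i-1},D_i)>\zeta$. A batch has weight at least $z_J=\Omega(N^{1/3-\delta})$. By Lemmas 4.6–4.8, the number of completed lucky phases is at most some $P=\tilde O(N^{2/3+3\delta})$. Hence, with constant probability, no test errs and the algorithm stops within $O(P)$ phases.

Until a test errs, PREDICT costs $\tilde O(N^{1+3\delta})$ expected time by Lemma 4.7. This dominates the other subroutines and the novelty test, which costs $\tilde O(PN^\delta)$. Reinsertion costs $\tilde O(N^{5/3})$ by Lemma 4.6.

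So a run finishes within $\tilde O(N^{5/3+6\delta})$ time with constant probability. Restart any run that exceeds this budget. ∎

### 4.4 PREDICT

Let $T$ be a spanning tree of a graph with edge weights $w$. For $f\in T$, let $\operatorname{load}_T(f)$ be the weight of the cut between the two components of $T-f$. For $f\notin T$, let it be $0$. The next lemma is the form of the Räcke–Mądry construction [21, 18, 12] that we need.

**Lemma 4.11.** *Given a connected multigraph with $m\le N^{O(1)}$ edges and weights in $[1,N^{O(1)}]$, we can sample a spanning tree $T$ in $\tilde O(mN^\delta)$ expected time such that $\mathbb E[\operatorname{load}_T(f)]\le w(f)\operatorname{polylog}N$ for every edge $f$.*

*Proof.* Write $\rho_T(f)=\operatorname{load}_T(f)/w(f)$. Given a probability distribution $p$ on the edges, give $f$ length $(p_f+1/m)/w(f)$ and multiplicity $\lceil mp_f+1\rceil$. A low-stretch tree satisfies
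$$\sum_f(p_f+1/m)\rho_T(f)=\sum_ew(e)\operatorname{dist}_T(e)\le\alpha,\qquad\alpha=\operatorname{polylog}N.$$
Put $R=\lceil N^\delta\rceil$. Call a tree edge *light* if $\rho_T(f)\le R$. At most $\alpha m/R$ tree edges are not light. Let $\rho'_T$ equal $\rho_T$ on light edges and $0$ elsewhere.

Start with score $1$ on each edge, and build $R$ trees. For each tree, take $p$ proportional to the scores, and afterwards multiply the score of $f$ by $1+\rho'_T(f)/R$. The total score grows by a factor of at most $1+\alpha/R$ per tree, so it ends at most $me^\alpha$. Since $1+x\ge2^x$ on $[0,1]$, the average of $\rho'_T(f)$ over the trees is at most $\alpha'=\log_2m+2\alpha$.

Choose one of these trees, $T_1$, uniformly, and contract its light edges. If one vertex remains, return $T_1$. Otherwise sparsify the contracted graph to $\tilde O(m/R)$ edges, and recursively sample a tree $T_2$ of the sparsifier. Return the union $T$ of $T_2$ and the light edges. The recursion has depth $O(1/\delta)$.

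If the sparsifier is disconnected or violates the bounds on size or weights, use any spanning tree as $T_2$. Sparsification fails with polynomially small probability, so failures add at most $1$ to any expected load.

Suppose the recursive call guarantees the factor $K'$, and condition on $T_1$. The sparsifier has unbiased weights and preserves cuts. So every edge $f$ that is not light has $\mathbb E[\operatorname{load}_T(f)]\le(2K'+1)w(f)$.

Now let $f$ be light, and let $\Gamma$ be the cut that it defines in $T_1$. No other edge of $\Gamma$ is light. A fundamental cycle of $T$ through $f$ contains a second edge of $\Gamma$. Hence
$$\operatorname{load}_T(f)\le w(\Gamma)+\sum_{f'\in\Gamma\setminus\{f\}}\operatorname{load}_T(f').$$
The right side has expectation at most $(2K'+2)\rho'_{T_1}(f)w(f)$. Averaging over $T_1$ gives the factor $(2K'+2)(\alpha'+1)$. Over a constant number of levels this stays polylogarithmic. ∎

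*Proof of Lemma 4.4.* We build a sparse multigraph $H$ from edges of $G$.

First build a subgraph $H_0$ with the same components as $G$. Start from isolated vertices. In each round, every component that has outgoing edges adds a uniformly random one. There are $O(\log N)$ rounds and $O(N)$ edges. In one round, an edge $e$ is chosen with probability at most $2/\lambda_G(e)$.

Next let $\kappa=c\log N$, for a large constant $c$. From each stored batch, of weight $w$ say, draw $\lceil\kappa w\rceil$ independent uniform edges. Add those that lie in $G$ to $H_0$, and call the result $H$. The expected multiplicity of $e$ in $H$ is
$$O(\log N)\cdot\bigl(\omega(e)+1/\lambda_G(e)\bigr).\tag{7}$$

We claim that with high probability, every cut $\Gamma$ of every component of $G$ satisfies $\omega(\Gamma)\le|H\cap\Gamma|$. Condition on $H_0$, and give $\Gamma$ the value $v=\omega(\Gamma)+|H_0\cap\Gamma|\ge1$. If $|H_0\cap\Gamma|\ge v/2$, the inequality holds. Otherwise the number of draws in $\Gamma$ has mean at least $\kappa v/2$, and it is below $v$ with probability $e^{-\Omega(\kappa v)}$. Cut counting and a union bound prove the claim.

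Apply Lemma 4.11 to each component of $H$, with unit weights. The edges of $G$ whose paths use $f\in T$ are exactly the edges of the cut that $f$ defines. By the claim, their $\omega$-weight is at most $\operatorname{load}_T(f)$. Sum over the copies in $H$ of the edges of $F$, and use (7).

The unlikely failure of the claim is absorbed in $K$, because $|\omega|\le N^{O(1)}$ and $1/\lambda_G(f)\ge1/N$. The time bound follows from the operations on compact graphs and Lemma 4.11. ∎

### 4.5 REPAIR

*Proof of Lemma 4.5.* Let $\eta=\eta(\pi)$, and fix an $\eta$-witness $(y^\circ,M^\circ,W,Z)$. The procedure does not know the witness, and the witness does not depend on the procedure's random choices.

*Initialization.* Use a BCP structure to set aside the two ends of an edge minimizing $c_\pi$ among the remaining vertices. Do this $z$ times. Let $\eta_0\ge0$ be least such that $c_\pi\ge-\eta_0$ on the vertices that remain. If $\eta_0>0$, there are $z+1$ disjoint edges with $c_\pi\le-\eta_0$. One of them avoids $Z$, so $\eta_0\le\eta$.

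Put $y=\pi-\eta_0$ on the remaining vertices. Give the vertices set aside potentials low enough for feasibility, and mark them *touched*. Deleting from $M^\circ$ the edges that meet $Z$ or a touched vertex leaves at most $3z$ free vertices of each color. The resulting matching has reduced cost at most $3N\eta$.

*Rounds.* We maintain an integer $u$, initially $3z$, and the following invariant.

> Some matching with at most $u$ free vertices of each color has reduced cost at most $N^{O(1)}\eta$ under $y$.

Put $\rho=N^\delta$. While $u\ge1$, perform a round as follows.

1. Compute $M=\text{BOTTLENECK}(y,u)$. Mark as touched all partners of touched vertices and all free vertices.
2. Take these free vertices in turn, and run a search from each one that is still free, with one modification. When the search is about to add an untouched matching edge to $S$, mark both its ends touched and flip a coin with heads probability $p=u/(\rho^2\Lambda)$. We say that the coin belongs to the end $v$ with the same color as the root. On heads, exchange along the alternating path from the root to $v$ and stop. The root is now matched, and $v$ is free; we call $v$ *parked*.
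3. Replace $u$ by $\lfloor u/\rho\rfloor$.

There are $O(1/\delta)$ rounds. After the last one we return $y$. The potential stays feasible throughout.

*The invariant.* By Lemma 3.2, $c_y(M)\le N^{O(1)}\eta$ after step 1, and step 2 does not increase it.

After step 2, every free vertex is parked. Searches change only the potentials of touched vertices, and they never change that of a parked vertex while it is free. So every free vertex $v$ has $y(v)=\pi(v)-\eta_0$. If $v\notin W$, this gives $y^\circ(v)-y(v)\le2\eta$.

Each vertex has at most one coin, so the expected number of parked vertices in $W$ is at most $p\Lambda=u/\rho^2$. With probability at least $1-1/\rho$, there are at most $\lfloor u/\rho\rfloor$ of them.

The symmetric difference of $M$ and $M^\circ$ contains disjoint augmenting paths that pair up the free vertices. Let $P$ be such a path, with ends $a,b\notin W$. The potentials of its internal vertices cancel, so
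$$c_y(M^\circ\cap P)-c_y(M\cap P)=c_{y^\circ}(M^\circ\cap P)-c_{y^\circ}(M\cap P)+(y^\circ-y)(a)+(y^\circ-y)(b)\le5\eta .$$
Augmenting $M$ along all such paths leaves at most $\lfloor u/\rho\rfloor$ free vertices of each color, and adds at most $5N\eta$ to the reduced cost. This restores the invariant.

With probability $1-O(1/\rho)\ge9/10$, the invariant survives all rounds. Its exponent grows by a constant in each round. For $u=0$ it says that $\operatorname{gap}(y)\le N^{c_0}\eta$.

*Running time.* A round has at most $2u$ heads, so it flips at most $2u/p=2\rho^2\Lambda$ coins in expectation. Step 1 at most doubles the touched set and adds $2u$ vertices. After step 1, each matching edge has either both ends touched or neither, and searches preserve this. Thus step 2 touches exactly two new vertices per coin.

Over all rounds, the expected number of touched vertices is $O(\rho^2\Lambda)$. There are $O(z)$ searches, and each visits only touched vertices. They take $\tilde O(z\rho^2\Lambda)=\tilde O(N^{1+2\delta})$ expected time. This also covers the initialization and the calls to BOTTLENECK. ∎
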